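# Zero, one or many clusters: the onset of meta-stability in high-dimensional transformer models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the softmax self-attention dynamics of $N$ independent uniform tokens on $\mathbb S^{d-1}$ at inverse temperature $\beta$, when $d\to\infty$ and $d\le N\le e^{d^{o(1)}}$. We prove that there are three regimes, and locate their boundaries up to powers of $\log N$. For $\beta\le\log N$ all tokens collapse simultaneously. For $\beta$ between a power of $\log N$ and $\sqrt d$, exactly one cluster ever forms. It absorbs the tokens in the order of their initial alignment with the mean, at a depth that we compute sharply. For $\beta\gg\sqrt{d\log N}$, polynomially many clusters form and persist far longer than they took to appear, and we find their number as a function of the depth. Several clusters therefore emerge at $\beta\approx\sqrt d$, far below the scale $\beta\approx d$ given by the linearized mean-field equation.

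## 1 Introduction

In a transformer (Vaswani et al., 2017), self-attention moves each token towards a weighted average of all the tokens. When depth is treated as time, this becomes a system of $N$ interacting particles on $\mathbb S^{d-1}$, with one parameter, the inverse temperature $\beta$ (Sander et al., 2022; Geshkovski et al., 2025). Almost every input eventually collapses to a point. The interest of the model lies in the long-lived states with several clusters that may come first, and Geshkovski et al. (2025, Problem 1) asked whether the dynamics produce such states.

Bruno, Pasqualotto and Agazzi (2025a) studied this question for independent uniform tokens, with the aim of relating the clusters and their depth to $N$, $d$ and $\beta$. They let $N\to\infty$ at fixed $d$ and $\beta$. For the tokens to fill the sphere in this way, $N$ must be exponentially large in $d$. In practice the context is longer than the dimension, but only polynomially so. The tokens are then too sparse for the mean-field limit, and too numerous for the results that assume $d\ge N$.

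**Contributions.** We work in this intermediate range, with the softmax normalization, and prove the following.

1. If $\beta\le\log N$, all pairwise inner products stay asymptotically equal at all times. They pass from $0$ to $1$ at depth $\frac12(1+e^\beta/N)\log N+O(\log\log N)$.
2. If $(\log N)^K\le\beta\le\sqrt d/(\log N)^K$, for an absolute constant $K$, one token runs ahead and seeds a cluster. This cluster absorbs all the other tokens in an explicit order, and a second cluster never appears. The whole process takes place at depth
$$\frac{e^\beta}{2N}\Big(\log\frac N\beta-\mathsf c_E+o(1)\Big),$$
where $\mathsf c_E$ is Euler's constant.
3. If $\beta\gg\sqrt{d\log N}$ and $u\in(\sqrt2,2)$, there are $N^{2-u^2/2+o(1)}$ clusters at depth $\exp(\beta-u\beta\sqrt{\log N/d})$, and they are meta-stable.

The first two results describe the entire trajectory. The threshold $\sqrt d$ is also the standard scaling of attention: for tokens of norm $\sqrt d$ and identity weights, dividing the scores by $\sqrt d$ gives $\beta=\sqrt d$.

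**Related works.** Almost sure collapse for $d\ge3$ is due to Markdahl et al. (2018) and Criscitiello et al. (2024), without a rate. Geshkovski et al. (2025) give rates for tokens in a hemisphere. They also show that uniform tokens follow the solution with equal angles when $d$ is large enough in terms of $N$ and $\beta$. This equiangular solution is a common tool for studying signal propagation (Cowsik et al., 2024; Rigollet, 2026). Our first result justifies the equiangular picture with many more tokens than dimensions, and the second shows how it fails. Chen et al. (2025) obtain mean-field rates for small $\beta$. Chen et al. (2026) identify $\beta\asymp\log N$ as the scale at which a single layer stops contracting.

Geshkovski et al. (2024) prove that well-separated groups persist for exponentially long times. For nearly orthogonal tokens this says that nothing moves for a long time, but not what forms afterwards. Bruno et al. (2025b) show that, for a fixed configuration and $\beta\to\infty$, the closest pair merges first. This is the mechanism of our third regime.

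The closest work in spirit is the numerical and heuristic study of Gao, Yang and Chen (2026). For a discrete-time variant with $N=d$, in which tokens do not attend to themselves, they observe a transition from collapse to fragmentation at $\beta\asymp\sqrt d$. They attribute the logarithmic collapse time to the growth of the empirical mean. The scale $\sqrt{d\log N}$ is the one at which a softmax of fixed random scores concentrates on a few entries (Giorlandino and Goldt, 2026). We are not aware of an earlier proof of a dynamical threshold in this range of $N$ and $d$, or of the regime in item 2.

**Structure of the paper.** Section 2 defines the model and Section 3 recalls the mean-field prediction. Section 4 states the results and outlines the proofs, which are given in full in the appendices. Section 5 lists what remains open.

## 2 Framework and notation

With identity query, key and value matrices, the tokens $x_1,\dots,x_N\in\mathbb S^{d-1}$ solve
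$$\dot x_i=\sum_{l\ne i}w_{il}(x_l-G_{il}x_i),\qquad G_{il}=\langle x_i,x_l\rangle,\qquad w_{il}=\frac{e^{\beta G_{il}}}{Z_i},\qquad Z_i=\sum_{l=1}^Ne^{\beta G_{il}}.\tag{SA}$$
For $i\ne k$ we call $G_{ik}$ an *overlap*. The overlaps obey the closed system
$$\dot G_{ik}=\sum_{l\ne i}w_{il}(G_{lk}-G_{il}G_{ik})+\sum_{l\ne k}w_{kl}(G_{li}-G_{kl}G_{ik}).\tag{1}$$
Let $\rho_-$ and $\rho_+$ be the smallest and largest overlap. At a pair attaining $\rho_-\ge0$, every term of (1) is nonnegative. Hence $\rho_-$ is nondecreasing once it is positive. Minimum principles of this kind go back, for this model, to Geshkovski et al. (2025).

We write $m=\frac1N\sum_ix_i$ and $L=\log N$. A superscript $0$ denotes an initial value.

**Assumption 1.** The tokens $x_i^0$ are independent and uniform on $\mathbb S^{d-1}$. The parameters $N$ and $\beta\ge0$ depend on $d$, with $N\ge d$ and $L=d^{o(1)}$ as $d\to\infty$.

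This assumption is in force throughout. *With high probability* means with probability tending to one.

## 3 The mean-field prediction

Bruno et al. (2025a) linearize the mean-field equation of the unnormalized model at the uniform measure. The softmax normalization changes this linearization only by a constant factor. Harmonics of degree $k$ grow at a rate proportional to
$$\Gamma_k=k(k+d-2)I_{k+d/2-1}(\beta),$$
where $I_\nu$ is the modified Bessel function. The maximizer $k_{\max}$ selects the emerging pattern.

Comparing power series gives $I_{\nu+1}(\beta)\le\frac{\beta}{2\nu+2}I_\nu(\beta)$. Hence $\Gamma_{k+1}/\Gamma_k\le\frac{2d\beta}{(d-1)(d+2)}$ for $k\ge1$, and $k_{\max}=1$ whenever $d\ge3$ and $0<\beta\le d/2$. The mean-field instability thus has a single peak up to $\beta$ of order $d$. Both transitions described below occur well inside this range.

## 4 Dynamic meta-stability results

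### 4.1 Meta-stability: setup and discussion

By a cluster we mean at least two tokens whose overlaps are close to $1$. Three instabilities of the initial state compete.

- **Growth of the mean.** The mean starts at size $N^{-1/2}$ and grows exponentially, raising all overlaps together. This is the mode $k=1$ of Section 3.
- **Runaway of a leader.** A token that is better aligned with the mean attends less to itself, and so moves faster. This amplifies relative differences between tokens by a factor $e^{\beta|m|^2/2}$, as long as tokens attend mostly to themselves.
- **Pairing.** Some initial overlaps are as large as $2\sqrt{L/d}$. These pairs attract each other more strongly by a factor $e^{2\beta\sqrt{L/d}}$, and may merge before the mean has grown.

Each of the next three theorems corresponds to one of these mechanisms.

### 4.2 Meta-stability: precise statements

**Theorem 4.1 (Simultaneous collapse).** *Let $\beta\le L$ and $T=\frac12(1+e^\beta/N)L$. There is an absolute constant $C$ such that, with high probability,*
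$$\sup_{t\ge0}\big(\rho_+(t)-\rho_-(t)\big)\le 1/L.$$
*Moreover, all overlaps lie in $[-1/L,1/L]$ for $t\le T-C\log L$, and in $[1-1/L,1]$ for $t\ge T+C\log L$.*

The next theorem is our main result.

**Theorem 4.2 (One cluster).** *There is an absolute constant $K$ with the following property. Let $L^K\le\beta\le\sqrt d/L^K$, and label the tokens so that $\langle x_1^0,m^0\rangle\ge\dots\ge\langle x_N^0,m^0\rangle$. With high probability there is a nondecreasing function $M:[0,\infty)\to\{1,\dots,N\}$ such that:*

*(a) At every time, $|x_i-x_1|\le N^{-10}$ for $i\le M$, while $|G_{jk}|\le1/L$ for $j>(1+1/L)(M+1)$ and all $k\ne j$.*

*(b) At every time, $|G_{ik}-G_{1i}G_{1k}|\le1/L$ for all $i\ne k$.*

*(c) A jump of $M$ from the value $n$ ends at a value at most $(1+1/L)(n+1)$.*

*(d) All overlaps lie in $[-1/L,1/L]$ for $t\le T^-$, and $M(t)=N$ for $t\ge T^+$, where*
$$T^\pm=\frac{e^\beta}{2N}\Big(\log\frac N\beta-\mathsf c_E+o(1)\Big).$$

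By (a) and (c), for each $q\in(0,1)$ there is a depth at which the first $(q+o(1))N$ tokens form a cluster and the last $(1-q+o(1))N$ are still isolated. By (b), tokens can be close to each other only if they are close to $x_1$. By (d), these intermediate states together last for a vanishing fraction of the time needed to reach them.

**Theorem 4.3 (Many meta-stable clusters).** *Let $\beta/\sqrt{dL}\to\infty$. Put $\sigma=\sqrt{L/d}$ and $t_u=e^{\beta(1-u\sigma)}$. Fix $\sqrt2<u'<u<2$ and $\delta>0$. With high probability:*

*(a) There are at least $N^{2-u^2/2-\delta}$ disjoint pairs $\{i,j\}$ such that, throughout $[t_u,t_{u'}]$, we have $G_{ij}\ge1-1/N$ and $|G_{ik}|,|G_{jk}|\le2\sigma$ for all $k\ne i,j$.*

*(b) For $t\le t_u$, at most $N^{2-u^2/2+\delta}$ tokens have an overlap outside $[-2\sigma,2\sigma]$, and each of them has $O(1)$ such overlaps.*

The ratio $t_{u'}/t_u=e^{(u-u')\beta\sigma}$ exceeds every power of $N$. As $u\downarrow\sqrt2$, the exponent of the number of clusters tends to $1$.

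Say that *two clusters appear* if, at some time, four distinct tokens satisfy $G_{ij},G_{kl}\ge0.99$ and $G_{ik}\le0.9$.

**Corollary 4.4 (Critical exponent).** *Let $\beta=d^a$ with $a$ fixed. The probability that two clusters appear tends to $0$ if $a<1/2$, and to $1$ if $a>1/2$.*

*Proof.* Use Theorem 4.1 for $a\le0$ and Theorem 4.3 for $a>1/2$. For $0<a<1/2$, all overlaps are at least $-o(1)$ at all times, by Appendix C.1. Then Theorem 4.2(b) and $G_{ij},G_{kl}\ge0.99$ give $G_{1i},G_{1k}\ge0.98$, and hence $G_{ik}\ge0.95$. ∎

### 4.3 Description of the proof

Like Bruno et al. (2025a), we divide the evolution into a linear phase and later nonlinear phases. We work with the system (1) instead of the mean-field equation.

**Linear phase.** We split each overlap into a common part, two single-token parts and a remainder. The remainder stays essentially frozen. The single-token parts grow without changing their profile, which is nearly a Gaussian sample (Appendix B). For $\beta\le L$, a comparison of $\rho_+$ and $\rho_-$ then finishes the proof.

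**Runaway phase.** The gap between the two largest Gaussian values lets token $1$ escape while the other tokens barely change (Appendix C.1).

**Absorption phase.** This is the main difficulty. There are $N-1$ mergers, at exponentially different speeds, and we cannot exclude that many occur at once. A maximum principle shows that tokens with sufficiently different labels keep their order (Appendix C.2). So the tokens in flight are few compared with the cluster. We then show that their directions, seen from $x_1$, remain almost orthogonal. Each of them therefore reaches the cluster before it can meet another (Appendix C.3).

**Pairing.** For Theorem 4.3 we partition the tokens into blocks of bounded size, whose spans are so nearly orthogonal that the blocks evolve independently up to time $t_{u'}$ (Appendix D).

## 5 Conclusions and future works

For random inputs in high dimension, self-attention forms no intermediate cluster, one cluster, or many, with transitions near $\log N$ and $\sqrt d$. Both transitions are invisible to the linearized mean-field equation.

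Our results leave out the windows $L<\beta<L^K$ and $\sqrt d/L^K<\beta\lesssim\sqrt{dL}$. The constant $K$ is large and we have not optimized it. Theorem 4.3 stops before a positive fraction of the tokens has merged, so the later coarsening in that regime remains open. General weight matrices and MLP layers are also not covered.

# Appendix

## A Preliminaries and the initial configuration

All estimates are for $d$ large, and are uniform in time and in the labels. Differential inequalities for maxima and minima hold almost everywhere.

We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le L^CY$ for an absolute constant $C$. Fix
$$\gamma=L^{-C_0},\qquad\eta=\gamma^{10},\qquad K=100C_0.$$
Here $C_0$ is an absolute constant much larger than the finitely many exponents hidden in $\prec$, none of which depends on $C_0$. By Assumption 1, $\gamma=d^{-o(1)}$. Put
$$\varepsilon=d^{-1/2},\qquad\beta_+=1+\beta,\qquad b=\beta_+\varepsilon,\qquad\Phi_0=(Nd)^{-1/2}\ge1/N.$$
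In Appendices A–C, $\beta$ is as in Theorem 4.1 or 4.2, so that $b\le2\gamma^{100}$.

We decompose the Gram matrix as
$$G_{ik}=\rho+f_i+f_k+H_{ik},\qquad\rho=|m|^2,\quad f_i=\langle x_i-m,m\rangle,\quad H_{ik}=\langle x_i-m,x_k-m\rangle.$$
Let $g_i=f_i^0/\Phi_0$ and $A=\mathbb Ee^{\beta G^0_{12}}$. Set $E^0_{ij}=e^{\beta G^0_{ij}}/A-1$ for $i\ne j$, and $E^0_{ii}=0$. A uniform point $x$ satisfies
$$\mathbb Ee^{\langle v,x\rangle}\le e^{|v|^2/2d}\qquad(v\in\mathbb R^d),\tag{2}$$
so $A=1+O(b^2)$.

**Lemma A.1.** *With high probability the following hold for all $i\ne k$.*

*(a) $G^0_{ik}\prec\varepsilon$ and $N\rho^0=1+o(1)$.*

*(b) For a deterministic $\bar\lambda\prec b\varepsilon$,*
$$\frac1N\sum_jE^0_{ij}\prec\beta_+\Phi_0,\qquad\frac1N\sum_jE^0_{ij}G^0_{ij}-\bar\lambda\prec b\Phi_0,\qquad\frac1N\sum_jE^0_{ij}(G^0_{jk}-G^0_{ij}G^0_{ik})\prec b\Phi_0.$$

*(c) $g_i\prec1$. With the labels of Theorem 4.2, $g_i-g_j\ge\gamma^4$ whenever $j>(1+\gamma)i$.*

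*Proof.* (a) The first claim follows from (2). The variable $N\rho^0$ has mean $1$ and variance at most $2/d$.

(b) Let $\bar\lambda$ be the expectation of the second average. Condition on $x_i^0$, and for the third average also on $x_k^0$. There the term $j=k$ contributes $O_\prec(b/N)$, and the other terms are centered by the symmetry $x_j^0\mapsto2G^0_{ij}x_i^0-x_j^0$.

In each case we are left with independent centered variables. By (2), their moment norms of order $p=L$ are $\prec b$, $b\varepsilon$ and $b\varepsilon$ respectively. Apply the Marcinkiewicz–Zygmund inequality $\|\sum_{j\le N}Y_j\|_p\le C\sqrt{pN}\max_j\|Y_j\|_p$, then Markov's inequality and a union bound.

(c) Write $x_i^0=\xi_i/|\xi_i|$ with independent $\xi_i\sim\mathcal N(0,I/d)$, and let $\bar\xi$ be their average. We have $\langle\xi_i,\xi_j\rangle-G^0_{ij}=(|\xi_i||\xi_j|-1)G^0_{ij}$ and $|\xi_i|-1\prec\varepsilon$. The argument of (b), conditionally on the norms, gives $\langle x_i^0,m^0\rangle=\langle\xi_i,\bar\xi\rangle+O_\prec(\varepsilon\Phi_0)$. Since $\bar\xi$ is independent of $(\xi_i-\bar\xi)_i$, we may write
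$$g_i=\sqrt N|\bar\xi|\,(\zeta_i-\bar\zeta)+O_\prec(\varepsilon),$$
with independent standard Gaussians $\zeta_i$ of average $\bar\zeta$. With high probability, $\sqrt N|\bar\xi|=1+o(1)$ and $\max_i|\zeta_i|\le2\sqrt L$.

Let $\Psi$ be the Gaussian tail function and $\zeta_{(1)}\ge\zeta_{(2)}\ge\dots$ the ordered sample. Rényi's representation of order statistics gives
$$\log\Psi(\zeta_{(j)})-\log\Psi(\zeta_{(i)})=\sum_{k=i}^{j-1}Y_k/k,$$
with independent standard exponentials $Y_k$. If $j>(1+\gamma)i$, the sum has at least $n=\lfloor\gamma i\rfloor+1$ terms. The first $n$ of these exponentials add up to less than $n\gamma^2$ with probability at most $(e\gamma^2)^n$. Summed over $i$, this is $O(\gamma)$.

So with high probability all these sums are at least $\gamma^3/2$. As $|(\log\Psi)'|\le3\sqrt L$ on $(-\infty,2\sqrt L]$, we get $\zeta_{(i)}-\zeta_{(j)}\ge2\gamma^4$. Finally, order statistics are $1$-Lipschitz in the supremum norm. ∎

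From here to the end of Appendix C we work on this event, and the arguments are deterministic.

## B The linear phase

### B.1 Growth of the mean and of the alignments

Define a clock $\tau$ and an amplitude $\Phi$ by
$$\frac{dt}{d\tau}=1+\frac{e^{\beta(1-\rho)}}{NA},\qquad\Phi'=(1+\beta\rho)\Phi,\qquad\tau(0)=0,\quad\Phi(0)=\Phi_0,\tag{3}$$
where a prime denotes $d/d\tau$. Let $t_1$ be the first time at which $\beta\Phi=\eta$ or $\rho=\eta^4$.

**Proposition B.1.** *On $[0,t_1]$, for all $i\ne k$,*
$$\rho=(1+o(1))\frac{e^{2\tau}}N,\qquad f_i=\Phi\,(g_i+O_\prec(\eta)),\qquad H_{ik}-H^0_{ik}\prec\eta\Phi.$$

*Proof.* By continuity it suffices to prove these estimates as long as
$$\tfrac12\le Ne^{-2\tau}\rho\le2,\qquad|f_i-\Phi g_i|\le\Phi,\qquad|H_{ik}-H^0_{ik}|\le\Phi.$$
These bounds give $\tau\le L$ and
$$\Phi\asymp\varepsilon\sqrt\rho\,\exp\int_0^\tau\beta\rho,\qquad\frac{\beta\rho}8-1\le\int_0^\tau\beta\rho\le2\beta\rho.\tag{4}$$
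Together with $t\le t_1$, they imply
$$\beta_+\rho\prec1,\qquad\beta_+\Phi\le2\eta,\qquad\rho\varepsilon\prec\eta\Phi,\qquad\beta_+\Phi^2\prec\eta\rho.\tag{5}$$
For the last bound, use $\Phi^2\asymp\varepsilon^2\rho$ when $\beta\rho\le1$, and $\beta\Phi\le\eta$ otherwise.

*The weights.* For $i\ne j$ we have $G_{ij}=\rho+G^0_{ij}+O_\prec(\Phi)$. By Lemma A.1(b),
$$Z_i=e^\beta+NAe^{\beta\rho}\big(1+O_\prec(\beta_+\Phi)\big).$$
Define $E_{ij}$ by $w_{ij}\,dt/d\tau=(1+E_{ij})/N$ for $i\ne j$, and put $E_{ii}=0$. Then
$$E_{ij}=E^0_{ij}+O_\prec(\beta_+\Phi)\prec\eta,\qquad x_i'=\frac1N\sum_j(1+E_{ij})(x_j-G_{ij}x_i).$$
The row averages $\bar E_i$ and the column averages of $E$ are $\prec\beta_+\Phi$.

*The mean.* Let $\mu_j=\langle x_j,m\rangle=\rho+f_j$. Then
$$\frac{\rho'}2=\rho-\frac1N\sum_j\mu_j^2+\frac1N\sum_j\mu_jc_j,\qquad c_j=\frac1N\sum_iE_{ij}-\frac1N\sum_lE_{jl}G_{jl}.$$
Lemma A.1(b) gives $c_j=-\bar\lambda+O_\prec(\beta_+\Phi+\eta\rho)$. The $\mu_j$ have average $\rho$, and $\mu_j\prec\rho+\Phi$. By (5) we obtain $\rho'=2\rho(1+O_\prec(\eta))$. This proves the first estimate.

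*The remainder.* For $i\ne k$,
$$G_{ik}'=(\mu_i+\mu_k)(1-G_{ik})+F_{ik}+F_{ki},\qquad F_{ik}=\frac1N\sum_jE_{ij}(G_{jk}-G_{ij}G_{ik}).$$
The term $j=k$ of $F_{ik}$ is $\prec\eta/N\le\eta\Phi$. For $j\ne i,k$,
$$G_{jk}-G_{ij}G_{ik}=\rho-\rho^2+(G^0_{jk}-G^0_{ij}G^0_{ik})+O_\prec(\Phi),$$
and the bracket is $\prec\varepsilon$. Replacing $E$ by $E^0$ in front of the bracket costs $O_\prec(b\Phi)$. Lemma A.1(b) and (5) therefore give $F_{ik}=\rho\bar E_i+O_\prec(\eta\Phi)$. Hence
$$G_{ik}'=2\rho(1-\rho)+q_i+q_k+O_\prec(\eta\Phi),\qquad q_i=f_i+\rho\bar E_i.$$

On the diagonal this formula is wrong by $O_\prec(\eta)$, which changes row averages by $O_\prec(\eta/N)$ only. Now $H$ is obtained from $G$ by centering rows and columns, and $f$ by centering the row averages. Therefore
$$H_{ik}'\prec\eta\Phi,\qquad f_i'=q_i-\frac1N\sum_jq_j+O_\prec(\eta\Phi).$$
Since $\int_0^\tau\Phi\le\Phi$, the estimate on $H$ follows.

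*The alignments.* We claim that
$$\rho\bar E_i=\beta\rho f_i+O_\prec(\eta\Phi).\tag{6}$$
If $\beta\le L$, both $\rho\bar E_i$ and $\beta\rho f_i$ are $\prec\eta^4\Phi$.

If $\beta\ge L^K$, then $Z_i$ and $e^\beta+NAe^{\beta\rho}$ both equal $e^\beta(1+O(N^{-10}))$. The estimate on $H$ gives
$$1+E_{ij}=(1+E^0_{ij})\exp\big(\beta f_i+\beta f_j+O_\prec(\beta\eta\Phi+\beta\Phi_0)\big).$$
Averaging over $j$, with $\sum_jf_j=0$, yields $\bar E_i=\beta f_i+O_\prec(\beta\eta\Phi+\beta\Phi_0)$. It remains to check that $\beta\rho\Phi_0\prec\eta\Phi$. This is clear if $\beta\rho\le\eta$. Otherwise $\Phi/\Phi_0\gtrsim\sqrt{N\rho}\ge\sqrt\eta\,d^{1/4}\ge1/\eta$, and we use $\beta\rho\prec1$.

This proves (6). It follows that $(f_i/\Phi)'\prec\eta$, which gives the estimate on $f_i$. ∎

### B.2 Proof of Theorem 4.1

For $\beta\le L$, (4) gives $\Phi=O(\varepsilon)$ on $[0,t_1]$. So $\rho(t_1)=\eta^4$, and all overlaps equal $\rho+O_\prec(\varepsilon)$ up to $t_1$. By (3), $t_1=T+O(\log L)$.

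For $t\ge t_1$ let $D=\rho_+-\rho_-$ and $\Sigma(y)=\big(1+e^{\beta(1-y)}/(N-1)\big)^{-1}$. The total weight $\sum_{l\ne i}w_{il}$ lies between $\Sigma(\rho_-)$ and $\Sigma(\rho_+)$. While $\beta D\le1$, each weight $w_{il}$ with $l\neq i$ is at most $3/N$. So (1) gives
$$\dot\rho_-\ge2\Sigma(\rho_-)\rho_-(1-\rho_+),\qquad\dot\rho_+\le2\Sigma(\rho_+)\rho_+(1-\rho_-)+6/N.$$

For $y\in(0,1]$ we have $\Sigma(y)\ge1/3$ and $\Sigma'(y)\le2\beta e^{-\beta y}\le1/y$. Thus $y\Sigma(y)$ is $2$-Lipschitz, and $\dot D\le6D+6/N$. Over a time $O(\log L)$ this keeps $D\le d^{-1/2+o(1)}$. Within such a time, the inequality $\dot\rho_-\ge\frac23\rho_-(1-\rho_--D)$ brings $\rho_-$ from $\eta^4/2$ to $1-1/L$. After that, $\rho_-$ does not decrease. ∎

## C The formation of a single cluster

In this appendix $\gamma^{-100}\le\beta\le\gamma^{100}\sqrt d$, the labels are those of Theorem 4.2, and $h_i=G_{1i}$.

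### C.1 The runaway phase

By Proposition B.1 and (5), all overlaps are $\prec1/\beta$ on $[0,t_1]$, and $t_1$ is reached through $\beta\Phi=\eta$. Put $\rho_1=\rho(t_1)$ and $\Lambda=\beta\rho_1$. Proposition B.1 and (4) give
$$\eta\asymp\sqrt{\Lambda\beta/d}\;e^{(1/2+o(1))\Lambda}.$$
Hence $\Lambda=(1+o(1))\log(d/\beta)$. In particular, $\log L\ll\Lambda\le(1+o(1))L$.

By (3), and since $\Lambda\to\infty$ and $\beta/N\to0$,
$$t_1=\frac{e^\beta}{2N}\Big(\int_{\beta/N}^\infty\frac{e^{-y}}y\,dy+o(1)\Big)=\frac{e^\beta}{2N}\Big(\log\frac N\beta-\mathsf c_E+o(1)\Big).\tag{7}$$

At time $t_1$ we have $\beta G_{ik}=\Lambda+\eta(g_i+g_k)+O_\prec(\eta^2)$. So $\rho_-\ge0.9\rho_1$ from then on. By Lemma A.1(c),
$$\beta(G_{ik}-G_{jk})(t_1)\ge\gamma^{15}\qquad\text{if }j>(1+\gamma)i\text{ and }k\ne i,j.\tag{8}$$

Let $P_0=300e^8$, and let $t_2$ be the first time after $t_1$ at which $\min_{k\ge2}h_k=P_0L/\beta$.

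**Proposition C.1.** *We have $t_2-t_1=o(e^\beta/N)$. On $[t_1,t_2]$, for distinct $j,k\ge2$,*
$$G_{jk}=(1+o(1))\rho_1,\qquad h_k\le(P_0+1)L/\beta.$$

*Proof.* Let $U=\beta\min(h_k-G_{jk})$, the minimum being over distinct $j,k\ge2$. By (8), $U(t_1)\ge\gamma^{15}$. Consider the maximal initial part of $[t_1,t_2]$ on which
$$U\ge\gamma^{16},\qquad G_{jk}\le2\rho_1,\qquad\beta|h_j-h_k|\le L/4\qquad(j,k\ge2,\ j\neq k).\tag{9}$$
There all overlaps are $\prec1/\beta$, so $Z_i=e^\beta(1+O(N^{-10}))$.

Use the clock defined by $\dot\theta=\sum_{l\ne1}w_{1l}$ and $\theta(t_1)=0$, and put $\hat w_{il}=w_{il}/\dot\theta$. By (9), every $\hat w_{il}$ with $i\ne l$ is $O(N^{-3/4})$. Also $\hat w_{jl}\le(e^{-U}+O(N^{-10}))\hat w_{1l}$ for distinct $j,l\ge2$. Since $\beta\le\sqrt N$, equation (1) becomes
$$\frac{dh_k}{d\theta}=\sum_l\hat w_{1l}G_{lk}+\sum_l\hat w_{kl}h_l+O_\prec(\gamma^{100}/\beta),$$
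$$\frac{dG_{jk}}{d\theta}=\sum_l\hat w_{jl}G_{lk}+\sum_l\hat w_{kl}G_{lj}+O_\prec(\gamma^{100}/\beta),$$
with sums over $l\notin\{1,j,k\}$.

The first right-hand side is at least $\rho_1/2$. So $\theta\le2P$, where $P=P_0L/\Lambda$. Subtracting the two equations and using $h_l\ge G_{lj}$ gives $dU/d\theta\ge\frac\Lambda2(1-e^{-U})$. Thus $U$ increases, and
$$\int e^{-U}d\theta\le\frac2\Lambda\int_{\gamma^{15}}^\infty\frac{dU}{e^U-1}=O\Big(\frac{\log L}\Lambda\Big)=o(1).$$

The second equation now gives $G_{jk}=(1+o(1))\rho_1$. The first then gives $h_k=(1+\theta)\rho_1+o(P\rho_1)$, where $P\rho_1=P_0L/\beta$. These bounds improve (9), which therefore holds up to $t_2$. Finally, $\dot\theta\ge Ne^{\Lambda/2-\beta}$ and $Pe^{-\Lambda/2}\to0$, which bounds $t_2-t_1$. ∎

### C.2 Preservation of the order

Put $\gamma_1=\gamma^{16}$ and $\lambda=1+\gamma_1$.

**Lemma C.2.** *Let $j>(1+\gamma)i$. Suppose that on $[t_1,t]$ all overlaps of token $i$ are at most $\beta^{-3/5}$, and $G_{ij}\le1.2\rho_1$. Then $G_{ik}>\lambda G_{jk}$ on $[t_1,t]$ for all $k\ne i,j$.*

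*Proof.* Let $D_l=G_{il}-\lambda G_{jl}$. By (8), $D_l(t_1)>0$ for $l\ne i,j$. Consider the first time at which one of these, say $D_k$, vanishes. We show that $\dot D_k>0$ there, which is a contradiction.

At that time $Z_i$ and $Z_j$ equal $e^\beta(1+O(N^{-10}))$, and $\beta(G_{il}-G_{jl})\ge0.9\gamma_1\Lambda$ for $l\ne i,j$. Hence
$$w_{il}\ge(1+10\gamma_1)w_{jl}\quad(l\ne i,j),\qquad w_{ki}\ge(1+10\gamma_1)w_{kj}.$$
Since $D_k=0$, the motion of $x_k$ contributes to $\dot D_k$ the amount
$$\sum_{l\ne k}w_{kl}D_l\ge w_{ki}(1-\lambda G_{ij})-\lambda w_{kj}\ge0.$$

For the motion of $x_i$ and $x_j$, note that $G_{il}G_{ik}\le\beta^{-6/5}\le\gamma_1G_{lk}$ for $l\neq i$. Each $l\ne i,j$ therefore contributes at least
$$w_{jl}G_{lk}\big[(1+10\gamma_1)(1-\gamma_1)-\lambda\big]\ge\gamma_1w_{jl}/\beta.$$
The attraction of $x_i$ to $x_j$ contributes a nonnegative amount. The attraction of $x_j$ to $x_i$ contributes at least $-2\beta^{-3/5}w_{ji}$. But
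$$\sum_{l\ne i,j}w_{jl}\ge(N-2)e^{-0.3\Lambda}w_{ji}\ge\beta w_{ji},$$
and $\gamma_1>2\beta^{-3/5}$. So the total is positive. ∎

### C.3 The absorption phase

For $t\ge t_2$ and $i\ge2$, write $x_i=h_ix_1+s_ie_i$, where $s_i=(1-h_i^2)^{1/2}$ and $e_i\perp x_1$ is a unit vector. This is well defined because overlaps are positive and distinct tokens never meet. Set $h_1=1$ and $s_1=0$, and put
$$\omega_{ik}=\langle e_i,e_k\rangle,\qquad a_i=\operatorname{artanh}h_i,\qquad V_l=w_{1l}.$$
Then $G_{ik}=h_ih_k+s_is_k\omega_{ik}$, and (SA) gives the exact equations
$$\dot a_i=\frac{\dot h_i}{s_i^2}=\sum_{l\ne i}w_{il}h_l+V_i+\sum_{l\ne1,i}\tilde\kappa_{il}\,\omega_{il},\tag{10}$$
$$\dot\omega_{ik}=\sum_{l\ne1,i}\kappa_{il}(\omega_{lk}-\omega_{il}\omega_{ik})+\sum_{l\ne1,k}\kappa_{kl}(\omega_{li}-\omega_{kl}\omega_{ik}),\tag{11}$$
where
$$\kappa_{il}=(w_{il}-h_iV_l)\frac{s_l}{s_i},\qquad\tilde\kappa_{il}=(V_l-h_iw_{il})\frac{s_l}{s_i}.$$

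A token is *absorbed* from the first time at which $s_i\le N^{-20}$, and is *free* before that. Let $M=M(t)$ be the largest integer such that $1,\dots,M$ are absorbed. A free token $i$ is *active* if $i\le(1+\gamma)(M+1)$, and *passive* otherwise. Let $I_i$ be the interval during which $i$ is active, and put
$$W_i=\sum_{l\text{ absorbed}}w_{il}.$$
Three facts follow from the definitions.

- At most $2M$ labels are $\le(1+\gamma)(M+1)$. The number of active tokens is at most $\min(M,1+2\gamma M)$.
- If $i<1/\gamma$, then during $I_i$ we have $M=i-1$, and $i$ is the only active token.
- During any $I_i$ we have $M\ge i/3$, and all active labels lie in $[i/(1+\gamma),(1+\gamma)i]$.

**Proposition C.3.** *Let $\vartheta=\beta^{-4/5}$. Let $\epsilon_i=L^3$ for $i<1/\gamma$, and $\epsilon_i=\sqrt\gamma$ otherwise. At every time $t\ge t_2$, every free token $i$ satisfies:*

*(H1) $h_i(t)\ge e^{-8}h_i(t')$ for all $t'\in[t_2,t]$. In particular $\beta h_i\ge300L$.*

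*(H2) $\int_{t_2}^tW_i\le L^2h_i(t)$.*

*(H3) If $i$ is passive, $h_i\le\vartheta$.*

*(H4) For every free $k>i$, we have $|\omega_{ik}|\le3\min(h_i,h_k)$ and $|\omega_{ik}|\le1.1\rho_1+\epsilon_ih_ih_k$.*

*Proof.* By Proposition C.1 these bounds hold strictly at $t_2$. When a token changes class, conditions are only removed. So it suffices to assume (H1)–(H4) on an interval $[t_2,t_*]$ and to improve them there. All integrals below are over subsets of this interval. Note that $\rho_1\le h_i/250$ by (H1).

**Step 1: negligible terms and absorbed tokens.** Call a term *negligible* if its absolute value has integral $O(N^{-10})$. Let $h_*$ be the largest $h_i$ among free tokens. Since $W_i\ge w_{i1}\ge e^{\beta(h_i-1)}/N$, (H2) gives
$$\int e^{\beta(h_*-1)}dt\le N^3,\tag{12}$$
the integral being over the times at which some token is free. Put $\Delta=50L/\beta$. As $w_{kl}\le e^{\beta(G_{kl}-1)}$, we conclude:

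> (N) The weight $w_{kl}$ is negligible on the set of times where $G_{kl}\le h_*-\Delta$. This remains true after multiplying by $1/s_i\le N^{20}$ and summing over labels.

For $x\in\mathbb S^{d-1}$, let $w_l(x)$ be the probability weights proportional to $e^{\beta\langle x,x_l\rangle}$. Let $\bar x$ and $\mathrm{Cov}_x$ be the mean and covariance of the tokens under these weights. All tokens follow the vector field $\bar x-\langle x,\bar x\rangle x$. Its covariant derivative is the restriction of $\beta\,\mathrm{Cov}_x-\langle x,\bar x\rangle I$ to the tangent space.

Suppose that $x$ and all absorbed tokens are within $3N^{-20}$ of $x_1$. Then $w_l(x)\le(1+o(1))e^{-\beta|x_l-x_1|^2/2}/M$. There are at most $M$ active tokens, and $ye^{-y/2}\le2/e$. Absorbed and passive tokens contribute $o(1)$ to the next sum, so
$$\beta\operatorname{tr}\mathrm{Cov}_x\le\beta\sum_lw_l(x)|x_l-x_1|^2\le2/e+o(1)<3/4.$$
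This also gives $\langle x,\bar x\rangle=1-o(1)$. Thus the distance from an absorbed token $l$ to $x_1$ decays at rate at least $1/5$. In particular, after absorption $s_l\le N^{-20}$ and $\int s_l\le6N^{-20}$. It follows that
$$Z_1\ge(1-o(1))Me^\beta,\qquad W_i\ge(1-o(1))Mw_{i1}.$$

Call a token $l$ *near* if $s_l\le s_*:=L/\sqrt\beta$. For $i$ free and $l$ near, we claim that
$$|\kappa_{il}|+|\tilde\kappa_{il}|\le CL\sqrt\beta\,s_l\,(w_{il}+V_l).\tag{13}$$
This is clear if $s_i\ge\beta^{-1/2}$. Otherwise let $x$ lie on the arc from $x_1$ to $x_i$. Tokens that are not near have weight at most $e^{-cL^2}$ at $x$. Hence $|\nabla\log w_l(x)|\le\beta|x_l-\bar x|\le C\beta s_*$. This gives $|w_{il}-V_l|\le C\beta s_*s_i(w_{il}+V_l)$, and (13) follows since $1-h_i\le s_i^2$.

Consequently, up to negligible terms, the absorbed tokens contribute $W_i$ to (10) and nothing to (11). From now on, differential inequalities and bounds on $\kappa,\tilde\kappa$ are understood up to negligible terms.

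**Step 2: interactions between free tokens.** Let $i\ne l$ be free. If $l$ is passive, (H4) gives
$$G_{il}\le1.1\rho_1+2L^3\vartheta h_i\le h_i/2\le h_*-\Delta.$$
If both are active, their labels are at least $1/\gamma$. Say $h_i\le h_l$. Then $|\omega_{il}|\le h_l/4$ and $s_l\le s_i$, so
$$G_{il}\le h_l(h_i+s_i^2/4)\le h_l-h_ls_i^2/4.$$
If $i$ is not near, then $h_ls_i^2/4\ge\Delta$. To see this, use (H1) when $h_i\le1/2$, and $s_i>s_*$ otherwise.

By (N), $w_{il}$ is therefore negligible unless $i$ and $l$ are both active and near. In that case, in either order, $G_{il}\le h_i+2\sqrt\gamma s_*^2\le h_i+1/\beta$, so $w_{il}\le e\,w_{i1}$. Up to negligible terms, we obtain
$$\sum_{l\text{ free},\,l\ne i}w_{il}\le6\gamma W_i.\tag{14}$$

The same bounds give $Z_i=(1+o(1))e^\beta$ if $i$ is not near, and $Z_i\le(2+o(1))Me^\beta$ in general. Since $V_i=w_{i1}Z_i/Z_1$,
$$V_i\le\frac{3W_i}M,\qquad\text{and}\qquad V_i\le(1+o(1))\frac{W_i}{M^2}\ \text{ if $i$ is not near}.\tag{15}$$
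By (H2), the integral of $V_l$ over $I_l$ up to a time $t\in I_l$ is at most $9L^2h_l(t)/l$.

For $i$ free and $l\ne i$ active, we also have
$$\kappa_{il}\prec w_{il}+h_iV_l,\qquad\tilde\kappa_{il}\prec w_{il}+V_l.\tag{16}$$
This is immediate if $s_l\le2s_i$. If $s_l>2s_i$ and $l$ is near, it follows from (13), because $h_i\ge1/2$. If $s_l>2s_i$ and $l$ is not near, then $h_i-h_l\ge3s_*^2/8\ge\Delta$, so both $V_l$ and $w_{il}$ are negligible.

Let $i\ge1/\gamma$. At most $3\gamma i$ tokens are active at some time in $I_i$, and their labels are comparable to $i$. Combine (14) and (16) with (H1) and (H2). For $t\in I_i$ and any token $k$ that is free at time $t$, we get
$$\int_{I_i\cap[t_2,t]}\sum_{l\text{ active},\,l\ne k}|\kappa_{kl}|\prec\gamma h_k(t),\qquad\int_{I_i\cap[t_2,t]}\sum_{l\text{ active},\,l\ne k}|\tilde\kappa_{kl}|\prec\gamma.\tag{17}$$

**Step 3: the pull of the passive tokens.** For passive $l$, the weight $V_l$ is negligible when $h_*\ge2\vartheta$, by (N). When $h_*\le2\vartheta$, we have $s_is_l\omega_{il}=G_{il}-h_ih_l\ge\rho_1/2$ for all free $i$. So the passive terms in (10) are nonnegative, up to negligible terms.

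Token $N$ is passive as long as any token is, and its overlaps are then at most $5\vartheta$. Consider
$$\dot h_N=\sum_{l\ne N}w_{Nl}(h_l-G_{Nl}h_N)+\sum_{l\ne1}V_l(G_{lN}-h_lh_N).$$
The first sum is nonnegative. In the second, a passive $l$ contributes at least $V_l\rho_1/2$, and an active $l$ at least $-\vartheta V_l$. Since $h_N\le\vartheta$ and $\sum_l\int_{I_l}V_l\prec1$, integration gives
$$\int\sum_{l\text{ passive}}V_l\prec\vartheta/\rho_1\le\beta^{1/5}.\tag{18}$$

**Step 4: improving (H1) and (H2).** Let $\chi_i$ be the sum of $|\tilde\kappa_{il}|$ over active $l\ne i$. By (10), (H4) and Step 3,
$$\dot a_i\ge W_i+V_i-3h_i\chi_i.\tag{19}$$
We have $\int_{I_i}\chi_i=o(1)$. This follows from (17) if $i\ge1/\gamma$, and the sum is empty otherwise. Since $\frac d{dt}\arcsin h_i=s_i\dot a_i$, we get $\int_{I_i}s_i(W_i+V_i)\le\pi/2+o(1)$.

Let $\phi_i=\int_{I_i}s_iV_i$, which bounds the distance that the active token $i$ makes $x_1$ travel. Let $M_i$ be the smallest value of $M$ on $I_i$. Splitting according to whether $i$ is near, (15) gives
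$$\phi_i\le\frac{\pi/2+o(1)}{1+M_i^2}+\frac{9L^2s_*}i.$$
Since $\sum_{n\ge1}(1+n^2)^{-1}<1.1$, it follows that
$$\phi_i\le\pi/4+o(1),\qquad\sum_i\phi_i\le1.8.\tag{20}$$

While $i$ is passive, $\chi_i\le(1+o(1))\sum_{l\text{ active}}s_lV_l$. So $\int\chi_i\le2$ over the whole time that $i$ is free. As $h_i\le a_i$, Grönwall's lemma applied to (19) gives
$$a_i(t)\ge e^{-7}\Big(a_i(t')+\int_{t'}^tW_i\Big)\qquad(t_2\le t'\le t).$$
By concavity of $\tanh$, this implies $h_i(t)\ge e^{-7}h_i(t')$. For a free token $a_i\le CLh_i$, so also $\int_{t_2}^tW_i\le CLh_i(t)$. Both (H1) and (H2) are improved.

**Step 5: improving (H3).** Let $j$ be passive at time $t$, and put $i=M(t)+1$. Then $i$ is free and $j>(1+\gamma)i$.

Suppose first that $h_i\le\beta^{-2/3}$ throughout $[t_2,t]$. Then Proposition C.1 and (H4) verify the hypotheses of Lemma C.2, and $h_i\ge\lambda h_j$. Otherwise (H1) gives $h_i(t)\ge e^{-8}\beta^{-2/3}\ge\lambda\vartheta$. In both cases,
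$$h_*\ge\lambda h_j\qquad\text{for every passive }j.$$

Let $\vartheta_1=\gamma^{-17}/\beta$, and suppose that a passive token $j$ has $h_j\ge\vartheta_1$. Then every passive $l$ satisfies $h_l\le h_*/\lambda\le h_*-2\Delta$. By (N) and Step 2, all weights between a passive token and any other token are negligible at such times. Equation (10) then reduces to
$$\dot h_j\le3h_j\sum_{l\text{ active}}s_lV_l.$$
Since $h_j(t_2)\le\vartheta_1$, (20) gives $h_j\le e^7\vartheta_1\le\vartheta/2$.

**Step 6: improving (H4).** Let $i<k$ be free at time $t$. At time $t_2$ we have $\omega_{ik}=(1+o(1))\rho_1$. We integrate the first sum in (11). The second sum is treated in the same way.

- A passive $l\ne k$ has $|\omega_{lk}-\omega_{il}\omega_{ik}|\le6\vartheta$. By Steps 2 and 3, $|\kappa_{il}|\le3\vartheta V_l$. By (18), these terms contribute $O_\prec(\vartheta^2\beta^{1/5})=o(\rho_1)$ in total.
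- The term $l=k$, while $k$ is passive, contributes at most $3\vartheta\int V_k\prec\vartheta^2$, which is $o(\rho_1)$.
- While $i$ and $k$ are both passive, the active tokens contribute $O(\vartheta^2\sum_l\phi_l)=o(\rho_1)$.

It remains to consider active $l$ during $I_i$.

Suppose that $i\ge1/\gamma$. For $l\ne k$ the bracket in (11) is at most $6h_k$ in absolute value. By (17) and (H1), these terms contribute $O_\prec(\gamma h_ih_k)$. For $l=k$ we use (16). The part $h_iV_k$ has integral $\prec h_ih_k/k\le\gamma h_ih_k$. The part $w_{ik}$ is negligible unless both tokens have been near. In that case $h_i(t),h_k(t)\ge e^{-9}$, and $\int w_{ik}\prec\gamma$ by (14). Altogether,
$$|\omega_{ik}|\le(1+o(1))\rho_1+O_\prec(\gamma h_ih_k),$$
which improves both bounds in (H4).

Suppose now that $i<1/\gamma$. During $I_i$ the token $k$ is passive, and the only term left in (11) is $\kappa_{ki}(1-\omega_{ik}^2)$. It satisfies $|\kappa_{ki}|\le(1+o(1))h_ks_iV_i$. By (H1) and (H2),
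$$|\omega_{ik}|\le(1+o(1))\rho_1+CL^2h_ih_k.$$
This improves the second bound in (H4), and also gives $|\omega_{ik}|\le h_i$.

To compare with $h_k$, let $y=|\omega_{ik}|/h_k$. Until $I_i$ begins, $y\le1/200$. During $I_i$, (10) and Step 3 give $\dot h_k\ge-s_iV_i|\omega_{ik}|$. Hence, up to terms with integral $o(1)$,
$$\dot y\le(1+o(1))(1+y^2)s_iV_i.$$
By (20), $\arctan y\le\pi/4+0.01$, so $y\le2$. This improves the first bound in (H4), and completes the proof. ∎

### C.4 Proof of Theorem 4.2

Set $M=1$ before $t_2$. On $[0,t_2]$ all overlaps are $\prec1/\beta$, so (a) and (b) hold there.

After $t_2$, absorbed tokens satisfy $s_i\le N^{-20}$ by Step 1. By (H3), all tokens with labels above $(1+\gamma)(M+1)$ are free, hence passive. By (H3) and (H4), their overlaps lie in $[0,5\vartheta]$. This proves (a) and (c).

For $i,k\ge2$, the quantity in (b) equals $s_is_k|\omega_{ik}|$. It is at most $N^{-20}$ if one token is absorbed, at most $3\vartheta$ if one is passive, and at most $2\sqrt\gamma$ if both are active. It vanishes if one label is $1$. This proves (b).

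Finally, (12) and $\beta h_*\ge300L$ show that no token is free after $t_2+e^\beta N^{-200}$. Take this time as $T^+$, and take $T^-=t_2$. Then (d) follows from (7) and Proposition C.1. ∎

## D The formation of many clusters

We prove Theorem 4.3. Increasing $u$ decreases $t_u$. Fix $v\in(\sqrt2,u')$ and $u_1\in(u,2)$.

### D.1 A partition into small blocks

By (2), the event $\mathcal E=\{\max_{i\ne j}|G^0_{ij}|\le3\sigma\}$ has high probability. For fixed $k$ and $y>0$, we claim that
$$\mathbb P\Big(\mathcal E,\ \sum_{i<j\le k}(G^0_{ij})^2\ge y\sigma^2\Big)\le N^{-y/2+o(1)}.\tag{21}$$
Indeed, let $X$ be a matrix with at most $k$ rows and $\|XX^\top\|\le1+o(1)$. Averaging (2) over a Gaussian vector gives, for fixed $c<1$,
$$\mathbb Ee^{cd|Xx|^2/2}\le\det(I-cXX^\top)^{-1/2}=O(1).$$
Apply this to $x_k^0,\dots,x_2^0$ in turn, with the earlier tokens as the rows of $X$. Markov's inequality then gives (21), on letting $c\uparrow1$.

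Start from the partition of the labels into singletons. As long as two blocks $B,B'$ satisfy
$$\sum_{i\in B,\,j\in B'}(G^0_{ij})^2\ge v^2\sigma^2,$$
merge them. Inside a block of size $k$, the squared overlaps add up to at least $(k-1)v^2\sigma^2$. By (21), the expected number of such $k$-sets on $\mathcal E$ is at most
$$N^{1-(k-1)(v^2/2-1)+o(1)}.$$

Choose $k_0$ with $k_0(v^2/2-1)>1$. The first block with more than $k_0$ elements would have at most $2k_0$. So with high probability all blocks have at most $k_0$ elements. Moreover, at most $N^{2-v^2/2+o(1)}$ tokens lie in blocks that are not singletons.

Call a pair *strong* if $G^0_{ij}\ge u_1\sigma$. The density of an overlap is proportional to $(1-y^2)^{(d-3)/2}$, so a pair is strong with probability $N^{-u_1^2/2+o(1)}$. These events are pairwise independent by rotation invariance. By Chebyshev's inequality, there are $N^{2-u_1^2/2+o(1)}$ strong pairs with high probability.

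If a block of size $k\ge3$ contains a strong pair, its squared overlaps add up to at least $((k-2)v^2+u_1^2)\sigma^2$. By (21), with high probability there are at most $N^{2-u_1^2/2-(v^2/2-1)+o(1)}$ such blocks. Hence $N^{2-u_1^2/2+o(1)}$ strong pairs are blocks by themselves.

### D.2 The blocks evolve independently

We have $x_i(t)=\sum_jQ_{ij}(t)x_j^0$, where
$$\dot Q_{ij}=\sum_{l\ne i}w_{il}(Q_{lj}-G_{il}Q_{ij}),\qquad Q(0)=I.$$
The off-diagonal coefficients of this linear system are nonnegative, so $Q_{ij}\ge0$. Let $B(i)$ be the block of $i$, and put
$$p_i=\sum_{j\in B(i)}Q_{ij},\qquad R_i=\frac1{p_i}\sum_{j\notin B(i)}Q_{ij}.$$

Suppose that $\max_iR_i\le N^{-5}$. The initial tokens in a block are orthonormal up to $o(1)$, and $|x_i|=1$. Hence $\sum_{j\in B(i)}Q_{ij}^2=1+o(1)$ and $p_i\asymp1$. By the Cauchy–Schwarz inequality and the stopping rule of the partition,
$$|G_{il}|\le(v+o(1))\sigma\qquad\text{for }l\notin B(i).\tag{22}$$

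So $\sum_{l\notin B(i)}w_{il}\le\nu$, where $\nu=Ne^{\beta((v+o(1))\sigma-1)}$. Since $\beta\sigma/L\to\infty$, we have $\nu t_{u'}\le N^{-10}$. Moreover,
$$\dot R_i\le\sum_{l\in B(i)}w_{il}\frac{p_l}{p_i}(R_l-R_i)+O(\nu).$$
At a maximizing label the sum is nonpositive. Thus $\max_iR_i=O(N^{-10})$, and by continuity (22) holds on all of $[0,t_{u'}]$.

Only tokens in the same block can therefore have an overlap outside $[-2\sigma,2\sigma]$. Statement (b) does not involve $u'$, and it follows by taking $u'$ and $v$ close to $u$.

For (a), let a strong pair $\{i,j\}$ be a block. By (1),
$$\dot G_{ij}\ge(w_{ij}+w_{ji})(1-G_{ij}^2)-4\nu.$$
So $G_{ij}$ never drops by more than $4N^{-10}$ on $[0,t_{u'}]$. On that interval,
$$w_{ij}\ge N^{-1}e^{\beta((u_1-o(1))\sigma-1)}\ge N^{10}/t_u.$$
Hence $G_{ij}$ reaches $1-N^{-2}$ before $t_u$, and stays above $1-1/N$ until $t_{u'}$. The other overlaps of $i$ and $j$ obey (22). Taking $u_1$ close to $u$ proves (a). ∎
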